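# The Price of Aggregation in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We aggregate $M$ arbitrary preliminary estimators in a linear inverse problem with Gaussian noise of level $n^{-1/2}$, when the signal lies in a bounded closed convex set. For every bounded operator we construct a convex aggregate that satisfies a sharp oracle inequality in expectation. Up to an arbitrarily small error, the remainder is a stability modulus of the *deterministic* problem at noise level $\sqrt{2\log M/n}$. This remainder is always optimal within a factor $20\log M$. As $M\to\infty$ it is exact, constant included, for the slice-by-slice extension of every such problem. It is also exact for polynomially ill-posed periodic deconvolution on $L^p$-Sobolev balls of integer order, $2\le p\le\infty$, when $\log M$ stays below an explicit power of $n$. For $p=2$ and $\log M=n^{o(1)}$, we find the exact price of not knowing the ball.

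## Introduction

Let $F:\mathcal X\to\mathcal Y$ be a known linear operator between Hilbert spaces. Our aim is to estimate $x^*\in\mathcal X$ from

$$Y=Fx^*+n^{-1/2}\xi, \tag{1}$$

where $\xi$ is a Gaussian white noise. In the deterministic version of this problem, the datum is any $y^\delta$ within distance $\delta$ of $Fx^*$. If $x^*$ belongs to a set $\mathcal K$, the attainable accuracy is then governed by the modulus of continuity

$$\omega(\delta)=\sup\{\|x-x'\|:\ x,x'\in\mathcal K,\ \|F(x-x')\|\le\delta\},$$

which has been estimated for many operators (see [7]).

Suppose that several regularization methods have produced candidates $x_1,\dots,x_M$. Aggregation asks for an estimator whose risk exceeds that of the best candidate by as little as possible. For direct observations, the optimal excess is of order $\log M/n$ whatever the candidates [16, 18].

Hebiri, Loubes and Rochet [9] asked what this price becomes when the observations are indirect. They stressed that the data live in $\mathcal Y$ while the loss is measured in $\mathcal X$, and proposed a weighted $\ell^1$ penalty in $\mathcal X$. Their bound needs a restricted eigenvalue condition and deteriorates with the roughness of the candidates. For singular values of order $j^{-t/2}$, it also contains a term that they evaluate as $n^{t-1}$. They concluded that aggregation is confined to weakly ill-posed problems.

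The later oracle inequalities of [17] and [1] also depend on the norms of the preimages of the candidates under the adjoint $F^\star$, and these norms may be infinite. The results of [4] concern affine estimators. Juditsky and Nemirovski [10] allow arbitrary candidates, indirect observations and convex constraints. They compare candidates by pairwise tests and obtain nearly optimal bounds in probability, which are given by computation and not in closed form.

We show that the price is controlled by the deterministic problem. For bounded closed convex $\mathcal K$, we use a modulus $\Omega(\delta)$ that lies between $\omega(2\delta)^2/4$ and $3\omega(2\delta)^2/4$. We prove that

$$\text{price of aggregation}\ \le\ \Omega\Big(\sqrt{2\log M/n}\Big)$$

for every bounded $F$, with no condition on the candidates. No bound in terms of $\Omega$ can be asymptotically smaller as $M\to\infty$, since every problem has an extension with the same modulus for which this one is attained. In polynomially ill-posed periodic deconvolution we obtain the exact asymptotic price for every $t>0$, within the ranges of $M$ specified below.

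The link between estimation and deterministic recovery is due to Donoho, for one linear functional [5] and for sup-norm loss [6]. See [12] for sharp adaptive estimation of a functional. Our aggregate builds on sample cloning [16] and progressive mixtures [3, 11]. The idea of choosing the scores of exponential weights by convex optimization comes from the theory of partial monitoring [14, 13]. Here the optimization replaces each candidate by a surrogate in $\mathcal K$, and the scores involve both $\mathcal X$ and $\mathcal Y$.

Section 1 defines the price and the modulus. Section 2 presents the aggregate, its oracle inequality and the lower bounds. Section 3 treats unknown regularity. Appendix **A** relates (1) to a sequential model and to the deterministic problem, and Appendix **B** contains the proofs.

## 1 Inverse problem model

Throughout, $\mathcal X$ and $\mathcal Y$ are real separable Hilbert spaces and $F$ is bounded and linear. Model (1) means that we observe

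$$Y(g)=\langle Fx^*,g\rangle+n^{-1/2}\xi(g),\qquad g\in\mathcal Y,$$

where $\xi$ is a centered Gaussian process with covariance $\langle g,g'\rangle$. Regression on $n$ fixed design points with standard Gaussian errors is the case $\mathcal Y=\mathbb R^n$ with the empirical scalar product. A *class* is a nonempty bounded closed convex set $\mathcal K\subset\mathcal X$.

Let $M\ge2$. A dictionary is a family $\mathcal C=(x_1,\dots,x_M)$ of elements of $\mathcal X$, which need not belong to $\mathcal K$. Estimators computed on an independent sample are covered by conditioning. We write $x_{\boldsymbol\lambda}=\sum_m\lambda_mx_m$. A *procedure* $\hat x$ assigns an estimator, possibly randomized, to each dictionary. Its worst excess risk and the *price of aggregation* are

$$\mathcal E_{n,M}(\hat x;\mathcal K)=\sup_{\mathcal C}\sup_{x^*\in\mathcal K}\Big\{\mathbb E\|\hat x-x^*\|^2-\min_m\|x_m-x^*\|^2\Big\},\qquad \Psi_{n,M}(\mathcal K)=\inf_{\hat x}\mathcal E_{n,M}(\hat x;\mathcal K).$$

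For a random element $U$ of a Hilbert space, let $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$. For $h,\delta>0$ set

$$\alpha(h)=\sup_U\{\operatorname{Var}U-h\operatorname{Var}FU\},\qquad \Omega(\delta)=\inf_{h>0}\{\alpha(h)+h\delta^2\}, \tag{2}$$

where $U$ takes finitely many values, all in $\mathcal K$. These quantities belong to the deterministic theory. We show in Appendix **A** that $\alpha(h)$ is the least $a$ for which some map $\mathcal R:\mathcal Y\to\mathcal X$ satisfies

$$\|\mathcal R(y)-x\|^2\le a+h\|y-Fx\|^2\qquad\text{for all }x\in\mathcal K,\ y\in\mathcal Y, \tag{3}$$

and that

$$\tfrac14\,\omega(2\delta)^2\le\Omega(\delta)\le\tfrac34\,\omega(2\delta)^2. \tag{4}$$

Our main example is the *periodic model*. Here $\mathcal X=\mathcal Y$ is the space of square integrable functions of mean zero on $(\mathbb R/2\pi\mathbb Z)^d$, with the uniform probability measure. The operator $F$ multiplies the Fourier coefficient $c_j(x)$, $j\in\mathbb Z^d\setminus\{0\}$, by $|j|^{-t/2}$, where $t>0$.

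For an integer $\beta\ge1$ and $2\le p\le\infty$, let

$$W_p^\beta(R)=\{x\in\mathcal X:\ \|D^\beta x\|_{L^p}\le R\},$$

where the tensor $D^\beta x$ of derivatives of order $\beta$ is measured in Euclidean norm. For $p=2$ this is the ellipsoid $\sum_j|j|^{2\beta}|c_j(x)|^2\le R^2$, which defines $W_2^\beta(R)$ for all real $\beta>0$. We put

$$r=\frac{2\beta}{2\beta+t}.$$

## 2 Aggregation with exponential weights for inverse problems

Fix a class $\mathcal K$, a number $h>0$, an integer $N$ and a probability vector $\pi$ with positive entries. As explained in Appendix **A**, $Y$ can be turned into $N$ independent observations $Y_1,\dots,Y_N$ of $Fx^*$, each with noise variance $N/n$. The integer $N$ is a computational parameter and can be taken as large as we like.

Start from $w_1=\pi$. For $i=1,\dots,N$, write $w=w_i$ and $z=x_w$, and perform the following steps.

1. Choose surrogates $u_1,\dots,u_M\in\mathcal K$ that maximize the concave criterion
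$$\sum_m w_m\big\{2\langle x_m-z,u_m\rangle-h\|F(u_m-\bar u)\|^2\big\},\qquad \bar u=\sum_mw_mu_m. \tag{5}$$
2. With $g_m=F(u_m-\bar u)$, compute the scores
$$G_m=\|z-u_m\|^2-\|x_m-u_m\|^2+2h\{Y_i(g_m)-\langle Fu_m,g_m\rangle\}. \tag{6}$$
3. Let $w_{i+1}$ be the probability vector with entries proportional to $w_m\exp\{nG_m/(2hN)\}$.

The aggregate is $x_{\hat{\boldsymbol\lambda}}$, where $\hat{\boldsymbol\lambda}=N^{-1}\sum_{i\le N}w_i$. The first two terms of (6) are the gain, in $\mathcal X$, that $x_m$ would have over $z$ if the signal were $u_m$. The last term checks this hypothesis against the data in $\mathcal Y$. The operator is never inverted.

**Theorem 2.1** *For every class $\mathcal K$, every dictionary and every $x^*\in\mathcal K$,*

$$\mathbb E\|x_{\hat{\boldsymbol\lambda}}-x^*\|^2\le\min_m\Big\{\|x_m-x^*\|^2+\frac{2h}{n}\log\frac1{\pi_m}\Big\}+\alpha(h)+\frac CN,$$

*where $C$ depends neither on $N$ nor on $x^*$. Consequently,*

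$$\Psi_{n,M}(\mathcal K)\le\Omega(\delta_{n,M}),\qquad\text{where }\ \delta_{n,M}=\sqrt{2\log M/n}.$$

Every deterministic error bound of the form (3) thus yields an oracle inequality with leading constant one, in which $\|y-Fx\|^2$ is replaced by $2\log M/n$. If $F$ is the identity, then $\alpha(1)=0$ and we recover the remainder $2\log M/n$.

Regular dictionaries are exploited automatically. If $x_m=F^\star y_m$ and $\|y_m-y_l\|^2\le h\|x_m-x_l\|^2$ for all $m,l$, the proof shows that $\alpha(h)$ can be dropped from the oracle inequality.

The theorem also covers the sparse linear combinations studied in [9], at the computational cost of a much larger dictionary. Let $|\boldsymbol\lambda|_0$ be the number of nonzero entries of $\boldsymbol\lambda$.

**Corollary 2.2** *Let the class $\mathcal K$ lie in the centered ball of radius $D$, and let $1\le s\le M$ be an integer. For every dictionary there is an estimator $\hat x$ in its linear span such that, for all $x^*\in\mathcal K$,*

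$$\mathbb E\|\hat x-x^*\|^2\le\min_{|\boldsymbol\lambda|_0\le s}\|x_{\boldsymbol\lambda}-x^*\|^2+\Omega\left(\sqrt{\frac{2s}n\log\frac{eM(1+2D\sqrt n)}s}\right)+\frac2n.$$

To discuss optimality, we associate with $(F,\mathcal K)$ its *slice-by-slice extension*. The signal is now an element of $L^2([0,1];\mathcal X)$, and the operator acts on each slice by $(\widetilde Fx)(\theta)=F(x(\theta))$. The noise is white on $L^2([0,1];\mathcal Y)$. The class $\widetilde{\mathcal K}$ consists of the signals with almost all slices in $\mathcal K$.

**Theorem 2.3** *Let $F$, the class $\mathcal K$, $n$ and $M\ge2$ be arbitrary.*

*(a) We have*
$$\Psi_{n,M}(\mathcal K)\ge\frac{\omega(2/\sqrt n)^2}{13}\ge\frac{\Omega(\delta_{n,M})}{20\log M}.$$

*(b) The slice-by-slice extension has the same function $\Omega$ as $(F,\mathcal K)$. For a universal constant $C_0$,*
$$\big(1-C_0(\log M)^{-1/3}\big)\,\Omega(\delta_{n,M})\le\Psi_{n,M}(\widetilde{\mathcal K})\le\Omega(\delta_{n,M}).$$

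By (a), (4) and Theorem 2.1, when $\log M=o(n)$ the price tends to zero *if and only if* $\omega(\delta)\to0$ as $\delta\to0$. This condition holds whenever $\mathcal K$ is compact and $F$ is injective, so there is no critical degree of ill-posedness. It fails for the unit ball when $F$ is not bounded below, so arbitrary dictionaries do require regularity of $x^*$.

Severely ill-posed problems often have $\omega(\delta)\asymp(\log(1/\delta))^{-a}$ for some $a>0$. The price is then of order $(\log n)^{-2a}$ for all $2\le M\le e^{\sqrt n}$.

In the periodic model, the bound is exact without passing to an extension. Let $\kappa$ be the best constant in the interpolation inequality

$$\operatorname{Var}U\le\kappa\,(\operatorname{Var}FU)^r, \tag{7}$$

where $U$ takes finitely many values in $W_p^\beta(1)$.

**Theorem 2.4** *Consider the periodic model with $t>0$, an integer $\beta\ge1$, $2\le p\le\infty$ and $R>0$. Let $n,M\to\infty$ with $\log M\le n^\gamma$ for some $\gamma<d/(2\beta+t+d)$. Then*

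$$\Psi_{n,M}\big(W_p^\beta(R)\big)\sim\Omega(\delta_{n,M})\sim\kappa\,R^{2(1-r)}\Big(\frac{2\log M}n\Big)^r.$$

*Moreover $0<\kappa\le1$, and $\kappa=1$ when $p=2$.*

Indirect observation therefore raises the direct price to the power $r$. The range of $M$ cannot be extended to exponents larger than $d/(2\beta+t+d)$. At that exponent the formula reaches $n^{-2\beta/(2\beta+t+d)}$, the rate that spectral cut-off attains with no dictionary at all.

## 3 Aggregation with unknown regularity

The aggregate of Section 2 uses $\mathcal K$. Often one only knows a nested family of classes, for instance bounded sublevel sets of a convex regularizer.

**Theorem 3.1** *Let $\mathcal K_1\subset\dots\subset\mathcal K_K$ be classes with diameters $D_k>0$ and moduli of continuity $\omega_k$. For every dictionary there is a convex aggregate $\hat x$ such that, for all $k$ and all $x^*\in\mathcal K_k$,*

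$$\mathbb E\|\hat x-x^*\|^2\le\min_m\|x_m-x^*\|^2+2\,\omega_k(\delta_k)^2+\frac4n,\qquad \delta_k^2=\frac2n\log\big(2Mk^2(1+nD_k^2)\big).$$

A term $\log n$ now appears next to $\log M$. On the scale of Sobolev ellipsoids it is unavoidable, and we can identify its coefficient. Put

$$\psi_n(\beta,R)=R^{2(1-r)}\Big(\frac{2\log M+2(1-r)\log n}{n}\Big)^r.$$

**Theorem 3.2** *Consider the periodic model with $t>0$. Let $n\to\infty$, with $M=M_n\ge2$ and $\log M=n^{o(1)}$.*

*(a) There is a procedure $\hat x$, which does not depend on $(\beta,R)$, such that for all $\beta,R>0$,*
$$\limsup_n\ \mathcal E_{n,M}\big(\hat x;W_2^\beta(R)\big)\big/\psi_n(\beta,R)\le1.$$

*(b) Let $\hat x$ be any procedure with $\mathcal E_{n,M}(\hat x;W_2^{\beta'}(1))=O(\psi_n(\beta',1))$ for every $\beta'>0$. Then for all $\beta,R>0$,*
$$\liminf_n\ \mathcal E_{n,M}\big(\hat x;W_2^\beta(R)\big)\big/\psi_n(\beta,R)\ge1.$$

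The theorem includes the whole range $2\le M\le n$ considered in [9], and $M$ may stay bounded. Not knowing the regularity amounts to replacing $M$ by $Mn^{t/(2\beta+t)}$ in the formula of Theorem 2.4. This extra factor equals one at $t=0$. It is the counterpart for aggregation of the logarithmic loss in adaptive pointwise estimation [15, 2].

The procedure in (a) combines the candidates with weights that depend on the frequency, so it need not lie in their linear span.

## Appendix A

**Sequential form of the model.** Let $\zeta_1,\dots,\zeta_N$ be independent copies of $\xi$, independent of $Y$, with mean $\bar\zeta$. Put

$$Y_i=Y+\sqrt{N/n}\,(\zeta_i-\bar\zeta).$$

The covariance of $Y_i(g)$ and $Y_l(g')$ is $(N/n)\langle g,g'\rangle\mathbb 1_{\{i=l\}}$. The $Y_i$ are therefore independent observations of $Fx^*$ with noise variance $N/n$.

If $g$ depends on $Y_1,\dots,Y_{i-1}$, we define $Y_i(g)$ by expanding $g$ in an orthonormal basis. Given the past, it has law $\mathcal N(\langle Fx^*,g\rangle,N\|g\|^2/n)$. Averaging an estimator over the $\zeta_i$ removes the randomization and does not increase the risk.

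**The deterministic problem.** If (3) holds, take $y=\mathbb EFU$. Then

$$\operatorname{Var}U\le\mathbb E\|\mathcal R(y)-U\|^2\le a+h\operatorname{Var}FU,$$

so $\alpha(h)\le a$.

Conversely, fix $y$. The quantity $\mathbb E[\|z-U\|^2-h\|y-FU\|^2]$ is affine in the law of $U$. It is convex and weakly lower semicontinuous in $z$, which ranges over the weakly compact convex set $\mathcal K$. Under these conditions the minimax theorem [8] allows us to exchange minimum and supremum:

$$\min_{z\in\mathcal K}\sup_{x\in\mathcal K}\{\|z-x\|^2-h\|y-Fx\|^2\}=\sup_U\{\operatorname{Var}U-h\,\mathbb E\|y-FU\|^2\}\le\alpha(h).$$

Taking a minimizer as $\mathcal R(y)$ gives (3) with $a=\alpha(h)$.

The left inequality in (4) follows by taking $U$ uniform on two points $x,x'\in\mathcal K$ with $\|F(x-x')\|\le2\delta$. For the right one, moving $x'$ toward $x$ inside $\mathcal K$ shows that

$$\|x-x'\|\le\omega(\delta)\max\{1,\|F(x-x')\|/\delta\},\qquad x,x'\in\mathcal K. \tag{8}$$

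Apply (8), at level $2\delta$, to independent copies $U,U'$. This gives

$$\operatorname{Var}U=\tfrac12\mathbb E\|U-U'\|^2\le\frac{\omega(2\delta)^2}2+\frac{\omega(2\delta)^2}{4\delta^2}\operatorname{Var}FU,$$

and (4) follows from (2).

## Appendix B

**Proof of Theorem 2.1.** We prove an intermediate result in which the candidates may change with $i$. This will allow us to iterate the construction.

A *forecaster* is a sequence $f=(f_i)_{i\le N}$ in which $f_i\in\mathcal X$ is a measurable function of $Y_1,\dots,Y_{i-1}$. Let $T$ be a linear operator on $\mathcal X$ of norm at most one, and write

$$|v|=\|Tv\|,\qquad [v,v']=\langle Tv,Tv'\rangle,\qquad \rho_T(f)=\frac1N\sum_{i=1}^N\mathbb E|f_i-x^*|^2.$$

**Proposition B.1** *Let $(f^m)$ be a finite family of forecasters, bounded in norm by $D$, and let $\pi$ be a positive probability vector. Let $\mathcal K$ be a class, $h>0$ and $a_m\ge0$. Assume that, for all probability vectors $w$ and all $u_m\in\mathcal K$, with $\bar u=\sum_mw_mu_m$,*

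$$\sum_mw_m\big\{|u_m-\bar u|^2-h\|F(u_m-\bar u)\|^2\big\}\le\sum_mw_ma_m. \tag{9}$$

*Then there is a forecaster $z$, with each $z_i$ a convex combination of the $f_i^m$, such that for all $x^*\in\mathcal K$ and all $m$,*

$$\rho_T(z)\le\rho_T(f^m)+a_m+\frac{2h}n\log\frac1{\pi_m}+\frac CN.$$

*The constant $C$ depends only on $n$, $h$, $\|F\|$, $\mathcal K$, $D$ and $\max_ma_m$.*

**Proof of Proposition B.1.** Let $\tau=n/(2hN)$. We run the algorithm of Section 2 with three changes:

- at step $i$, the candidate $x_m$ is replaced by $f_m:=f_i^m$, so that $z=z_i=\sum_mw_mf_m$;
- in (5) and (6), the norm and scalar product of $\mathcal X$ are replaced by $|\cdot|$ and $[\cdot,\cdot]$;
- the update is $w_{i+1,m}=w_me^{\tau(G_m-a_m)}/Z_i$, where $Z_i$ is the normalizing constant.

Criterion (5) is concave and continuous on a bounded closed convex set, so it has a maximizer. We take the maximizer of least norm, which is a measurable function of the inputs. Indeed, it is the limit as $\varepsilon\to0$ of the unique maximizer of (5) minus $\varepsilon\sum_m\|u_m\|^2$, and the latter is continuous in the inputs.

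Since $\sum_lw_lg_l=0$, the derivative of (5) with respect to $u_m$ in a direction $v$ is

$$2w_m\{[f_m-z,v]-h\langle g_m,Fv\rangle\}.$$

We have $w_m>0$, and the direction $v=x^*-u_m$ is feasible. Therefore

$$[f_m-z,x^*-u_m]\le h\langle g_m,F(x^*-u_m)\rangle.$$

Let $\mu_m$ be the conditional mean of $G_m$ given the past. The last inequality yields

$$\begin{aligned}|z-x^*|^2-|f_m-x^*|^2&=|z-u_m|^2-|f_m-u_m|^2+2[f_m-z,x^*-u_m]\\&\le|z-u_m|^2-|f_m-u_m|^2+2h\langle g_m,F(x^*-u_m)\rangle=\mu_m.\end{aligned} \tag{10}$$

Given the past, $G_m$ is Gaussian with variance $4h^2N\|g_m\|^2/n$. By the choice of $\tau$,

$$\mathbb E\big[e^{\tau(G_m-a_m)}\,\big|\,Y_1,\dots,Y_{i-1}\big]=e^{\tau\nu_m},\qquad \nu_m=\mu_m+h\|g_m\|^2-a_m.$$

Using $\sum_mw_m(f_m-z)=0$ and $\sum_mw_mg_m=0$, we find

$$\sum_mw_m\nu_m=\sum_mw_m\big\{2[f_m-z,u_m-\bar u]-|f_m-z|^2-h\|g_m\|^2-a_m\big\}. \tag{11}$$

The first two terms in braces add up to at most $|u_m-\bar u|^2$. By (9), the sum (11) is therefore nonpositive. Also $|\nu_m|\le B$, where $B$ depends only on $h$, $\|F\|$, $\mathcal K$, $D$ and $\max_m a_m$. Jensen's inequality and Hoeffding's lemma give

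$$\mathbb E\log Z_i\le\mathbb E\log\sum_mw_me^{\tau\nu_m}\le\tau^2B^2/2.$$

Write $G_{i,m}$ for the score at step $i$. Since $w_{N+1,m}\le1$,

$$\tau\sum_{i\le N}(G_{i,m}-a_m)\le\log\frac1{\pi_m}+\sum_{i\le N}\log Z_i.$$

Take expectations, use (10) and divide by $\tau N=n/(2h)$. This proves the proposition with $C=nB^2/(4h)$. ∎

We return to the theorem. Take $T=\mathrm{Id}$, $f_i^m=x_m$ and $a_m=\alpha(h)$. Condition (9) holds by (2). The common value of the $a_m$ cancels in the update, so the weights are those of Section 2. By convexity, $\mathbb E\|x_{\hat{\boldsymbol\lambda}}-x^*\|^2\le\rho_{\mathrm{Id}}(z)$, which gives the oracle inequality. For the bound on $\Psi_{n,M}$, take $\pi$ uniform, let $N\to\infty$ for each dictionary, and optimize over $h$.

Finally, suppose that $x_m=F^\star y_m$, as in the remark after the theorem, and let $\bar y=\sum_mw_my_m$. With $a_m=0$, the sum (11) equals

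$$\sum_mw_m\{2\langle y_m-\bar y,g_m\rangle-h\|g_m\|^2-\|x_m-z\|^2\},$$

which is at most

$$\sum_{m<l}w_mw_l\{h^{-1}\|y_m-y_l\|^2-\|x_m-x_l\|^2\}\le0.$$

Condition (9) was used only to obtain the sign of (11), so the remark follows. ∎

**Proof of Corollary 2.2.** In the span of each set of $s$ candidates, take an $n^{-1/2}$-net of the centered ball of radius $D$, with at most $(1+2D\sqrt n)^s$ points. There are at most $(eM/s)^s$ such spans.

The projection of $x^*$ on each span has norm at most $D$. By Pythagoras' theorem, some point of the nets is at squared distance at most $\min_{|\boldsymbol\lambda|_0\le s}\|x_{\boldsymbol\lambda}-x^*\|^2+1/n$ from $x^*$. Apply Theorem 2.1 to the union of the nets with a uniform prior. Choose $h$ and then $N$ so that the remainder exceeds the stated value of $\Omega$ by at most $1/n$. ∎

All our exact lower bounds rest on the next lemma. We write $\mathbb P_m$ and $\mathbb E_m$ when $x^*=x_m$.

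**Lemma B.2** *Let $0<\eta<1$ and $v,\ell>0$. Suppose that $x_0,x_1,\dots,x_K$ satisfy, for all $m\ne l$ in $\{1,\dots,K\}$,*

$$v\le\|x_m-x_0\|^2\le2v,\qquad\langle x_m-x_0,x_l-x_0\rangle\le\eta v/2,\qquad n\|F(x_m-x_0)\|^2\le2\ell.$$

*(When $K=1$, only the middle condition is omitted.) Then every estimator $\hat x$ satisfies*

$$\max_{1\le m\le K}\mathbb E_m\|\hat x-x_m\|^2\ge(1-\eta)v\Big[1-\frac2{\eta^2\ell}-\frac{4e^{(1+\eta)\ell}}{\eta K}\min\Big\{1,\frac{8\,\mathbb E_0\|\hat x-x_0\|^2}{\eta^2v}\Big\}\Big].$$

**Proof.** By translation we may assume $x_0=0$. Let $\mathcal A_m=\{\|\hat x-x_m\|^2\le(1-\eta)v\}$. On this event $2\langle\hat x,x_m\rangle\ge\|\hat x\|^2+\eta v$, which implies

$$\|\hat x\|^2\ge\eta^2v/8\qquad\text{and}\qquad\langle\hat x/\|\hat x\|,x_m\rangle\ge\sqrt{\eta v}.$$

If $q$ of these events occur, the sum of the corresponding $x_m$ has squared norm at least $q^2\eta v$ and at most $2qv+q^2\eta v/2$. Hence $q\le4/\eta$, and Markov's inequality gives

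$$\sum_{m=1}^K\mathbb P_0(\mathcal A_m)\le\frac4\eta\min\Big\{1,\frac{8\,\mathbb E_0\|\hat x\|^2}{\eta^2v}\Big\}.$$

Under $\mathbb P_m$, the variable $\log(d\mathbb P_m/d\mathbb P_0)$ has mean at most $\ell$ and variance at most $2\ell$. By Chebyshev's inequality,

$$\mathbb P_m(\mathcal A_m)\le\frac2{\eta^2\ell}+e^{(1+\eta)\ell}\,\mathbb P_0(\mathcal A_m).$$

Average over $m$ and use $\mathbb E_m\|\hat x-x_m\|^2\ge(1-\eta)v\,\mathbb P_m(\mathcal A_m^c)$. ∎

**Proof of Theorem 2.3.** (a) Take $x,x'\in\mathcal K$ with $\|F(x-x')\|\le2/\sqrt n$, and a dictionary containing both. The oracle term vanishes at these two signals. Their laws satisfy $\int\min(d\mathbb P,d\mathbb P')\ge2\Phi(-1)>4/13$, where $\Phi$ is the standard normal distribution function.

Since $\|\hat x-x\|^2+\|\hat x-x'\|^2\ge\|x-x'\|^2/2$, the average of the two risks is at least $\|x-x'\|^2/13$. This proves the first inequality. By (4) and (8),

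$$\Omega(\delta_{n,M})\le\tfrac32(\log M)\,\omega(2/\sqrt n)^2,$$

which proves the second.

(b) Integrating the inequality $\operatorname{Var}U-h\operatorname{Var}FU\le\alpha(h)$ over the slices shows that the extension does not increase $\alpha$. Constant signals show that it does not decrease $\alpha$. So $\Omega$ is unchanged, and the upper bound follows from Theorem 2.1.

For the lower bound, put $\delta=\delta_{n,M}$ and $\eta=(\log M)^{-1/3}$. We may assume $\Omega(\delta)>0$, and also $\eta\le1/2$ by taking $C_0\ge2$. Let $\Gamma\subset\mathbb R^2$ be the convex hull of the pairs $(\operatorname{Var}FU,\operatorname{Var}U)$. It contains the origin. The function

$$\varphi(b)=\sup\{v:\ (b',v)\in\Gamma,\ b'\le b\}$$

is finite, concave and nondecreasing on $[0,\infty)$. If $h_0\ge0$ is a supergradient of $\varphi$ at $\delta^2$, then $\alpha(h)\le\varphi(\delta^2)-h_0\delta^2$ for all $h>h_0$. Thus $\Omega(\delta)\le\varphi(\delta^2)$.

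Multiplying a nearly optimal point of $\Gamma$ by $1-\eta$, we obtain $(b,v)\in\Gamma$ with

$$b\le(1-\eta)\delta^2,\qquad v\ge(1-\eta)^2\,\Omega(\delta).$$

By definition of $\Gamma$, there are finitely valued variables $\Theta$ and $U_1,\dots,U_M\in\mathcal K$, with the $U_m$ i.i.d. given $\Theta$, such that

$$\mathbb E\operatorname{Var}(U_1\mid\Theta)=v,\qquad\mathbb E\operatorname{Var}(FU_1\mid\Theta)=b.$$

Realize these variables on the probability space $[0,1]$. Then $x_m=U_m$ and $x_0=\mathbb E[U_1\mid\Theta]$ are elements of $\widetilde{\mathcal K}$. The vectors $x_m-x_0$ are orthogonal, with $\|x_m-x_0\|^2=v$ and $\|\widetilde F(x_m-x_0)\|^2=b$.

Use $(x_1,\dots,x_M)$ as the dictionary, and apply Lemma B.2 with $K=M$ and $\ell=(1-\eta)\log M$:

$$\Psi_{n,M}(\widetilde{\mathcal K})\ge(1-\eta)v\,\big[1-4\eta-4\eta^{-1}e^{-1/\eta}\big].$$

Since $\eta^{-1}e^{-1/\eta}\le\eta$ and the price is nonnegative, the claim follows. ∎

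**Proof of Theorem 2.4.** We have $W_p^\beta(1)\subset W_2^\beta(1)$. By Hölder's inequality,

$$\operatorname{Var}U\le(\operatorname{Var}FU)^r\Big(\sum_j|j|^{2\beta}\operatorname{Var}c_j(U)\Big)^{1-r}.$$

Hence $0<\kappa\le1$. For $p=2$, the choice $U(\theta)=\pm\sqrt2\cos\theta_1$ with equal probabilities gives $\kappa=1$.

Rescale (7) to radius $R$ and bound the concave function $b\mapsto b^r$ by its tangent at $\delta^2$. This gives $\Omega(\delta)\le\kappa R^{2(1-r)}\delta^{2r}$. In view of Theorem 2.1, it remains to prove the matching lower bound on $\Psi_{n,M}$. We do so by placing independent rescaled copies of a nearly extremal $U$ in many small cubes.

*Construction.* Fix $0<\eta<1/4$ and let $\delta=\delta_{n,M}$. Fejér means preserve the Sobolev balls and converge in $L^2$. So there is a nonconstant $U$, whose values are finitely many trigonometric polynomials in $W_p^\beta((1-\eta)R)$, such that $V=\operatorname{Var}U$ and $V_F=\operatorname{Var}FU$ satisfy

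$$V\ge(1-\eta)^3\kappa R^{2(1-r)}V_F^r. \tag{12}$$

Define $k_0$ by $k_0^{-2\beta-t}V_F=(1-\eta)^2\delta^2$. The condition on $\gamma$ gives $k_0\to\infty$ and $\log M=o(k_0^{(1-\varepsilon)d})$ for some $\varepsilon\in(0,1)$. Choose integers $q\sim k_0^\varepsilon$ and $L\sim k_0^{1-\varepsilon}$, and put $k=qL\sim k_0$.

Fix a smooth function $\chi$, compactly supported in the open unit cube, with $0\le\chi\le1$ and $\bar\chi:=\int\chi^2\ge1-\eta$. Split the torus into $L^d$ equal cubes and let $\chi_i$ be the copy of $\chi$ dilated to fit the $i$-th cube. With independent copies $U_i$ of $U$, set

$$X(\theta)=k^{-\beta}\sum_i\chi_i(\theta)\,U_i(k\theta).$$

Let $\Pi$ be the projection that subtracts the mean of a function. By Leibniz's rule,

$$D^\beta X=\sum_i\chi_i\,(D^\beta U_i)(k\,\cdot)+O(1/q)$$

uniformly. Each cube contains exactly $q^d$ periods of $U_i(k\,\cdot)$. Hence $\|D^\beta X\|_{L^p}\le(1-\eta)R+O(1/q)$, and for large $n$ every realization of $\Pi X$ lies in $W_p^\beta(R)$.

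*Norms and scalar products.* Let $U_i^\circ=U_i-\mathbb EU$, and let $e_j$ denote the Fourier basis. For a fixed finite set $\Lambda\subset\mathbb Z^d\setminus\{0\}$,

$$Z:=k^\beta(X-\mathbb EX)=\sum_{j\in\Lambda}\phi_j\,e_{kj},\qquad\phi_j=\sum_ic_j(U_i^\circ)\chi_i.$$

The derivatives of $\phi_j$ of any fixed order $a$ are $O(L^a)$. The part of $\phi_j$ with frequencies larger than $L\sqrt q=k/\sqrt q$ therefore has $L^2$ norm $O(q^{-a/2})$. This is $o(k^{-t/2})$ when $a$ is large, and $F\Pi$ has norm at most one.

After these parts are removed, the terms of $Z$ have disjoint spectra, on which the frequency has modulus $k|j|(1+o(1))$. It follows that, uniformly over all pairs of realizations $Z,Z'$,

$$\langle\Pi Z,\Pi Z'\rangle=\frac{\bar\chi}{L^d}\sum_i\langle U_i^\circ,{U_i^\circ}'\rangle+o(1),\qquad k^t\|F\Pi Z\|^2=\frac{\bar\chi}{L^d}\sum_i\|FU_i^\circ\|^2+o(1).$$

*Conclusion.* Draw $M$ independent copies $x_1,\dots,x_M$ of $\Pi X$ and let $x_0=\mathbb E\Pi X$. The sums above have $L^d$ independent bounded terms, and $\log M=o(L^d)$. Hoeffding's inequality and a union bound provide a realization for which, uniformly in $m\ne l$,

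$$\begin{aligned}\|x_m-x_0\|^2&=k^{-2\beta}(\bar\chi V+o(1)),\\ \langle x_m-x_0,x_l-x_0\rangle&=o(k^{-2\beta}),\\ \|F(x_m-x_0)\|^2&=k^{-2\beta-t}(\bar\chi V_F+o(1)).\end{aligned}$$

Use this realization as the dictionary. For large $n$, Lemma B.2 applies with $K=M$, $v=(1-\eta)^2k^{-2\beta}V$ and $\ell=(1-\eta)\log M$. Its bracket tends to one because $M\to\infty$. By (12) and the identity $k^{-2\beta}=(k^{-2\beta-t})^r$,

$$\Psi_{n,M}\big(W_p^\beta(R)\big)\ge(1-o(1))(1-\eta)^8\kappa R^{2(1-r)}\delta^{2r}.$$

Letting $\eta\to0$ ends the proof. ∎

**Proof of Theorem 3.1.** Put

$$A_k=\omega_k(\delta_k)^2,\qquad h_k=A_k/\delta_k^2,\qquad\epsilon_k=\big(2k^2(1+nD_k^2)\big)^{-1}.$$

Then $0<h_k\le nD_k^2$ and $(2h_k/n)\log(M/\epsilon_k)=A_k$. For $u_0,\dots,u_M\in\mathcal K_k$ and any probability vector $w$, inequality (8) gives

$$\sum_{0\le m<l\le M}w_mw_l\big\{\|u_m-u_l\|^2-h_k\|F(u_m-u_l)\|^2\big\}\le A_k\sum_{l\ge1}w_l.$$

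The left side equals the left side of (9) for $T=\mathrm{Id}$ and $h=h_k$. So (9) holds with $a_0=0$ and $a_m=A_k$ for $m\ge1$.

Let $z^0$ be the constant forecaster $x_1$. For $k=1,\dots,K$, let $z^k$ be obtained from Proposition B.1 with the class $\mathcal K_k$, the forecasters $z^{k-1},x_1,\dots,x_M$ and the prior $(1-\epsilon_k,\epsilon_k/M,\dots,\epsilon_k/M)$. All these forecasters take values in the convex hull of the dictionary.

Let $x^*\in\mathcal K_k$. Then $x^*\in\mathcal K_l$ for all $l>k$, and $-\log(1-\epsilon_l)\le2\epsilon_l$. With $\rho=\rho_{\mathrm{Id}}$ we obtain

$$\rho(z^k)\le\min_m\|x_m-x^*\|^2+2A_k+\frac CN,\qquad\rho(z^l)\le\rho(z^{l-1})+\frac2{nl^2}+\frac CN\quad(l>k).$$

Since $2\sum_ll^{-2}<4$, the estimator $N^{-1}\sum_iz_i^K$ satisfies the theorem when $N$ is large enough. ∎

**Proof of Theorem 3.2.** For given $(\beta,R)$ we use the notation

$$\ell^*=\log M+(1-r)\log n,\qquad\delta^2=2\ell^*/n,\qquad J=(R^2/\delta^2)^{1/(2\beta+t)}.$$

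Then $\psi:=\psi_n(\beta,R)=R^2J^{-2\beta}=n^{-r+o(1)}$.

*(a) Construction.* Let $L=\lceil\frac14\log\log n\rceil$. For each integer $k>-L$, let $P_k$ be the projection on the frequencies with $e^k\le|j|^t<e^{k+L}$. Every frequency belongs to exactly $L$ of these bands, so $\sum_kP_k=L\,\mathrm{Id}$. Let $S_h$ be the Fourier multiplier $\min(1,h|j|^{-t})$, and put

$$H_k=\{e^{k+i/L}:\ i=0,\dots,L^2\},\qquad\epsilon_k=e^{-(k+L)}(k+L)^{-2}.$$

We apply Proposition B.1 with $\mathcal K$ the centered ball of radius $n$, which contains $W_2^\beta(R)$ once $n\ge R$. In each application $\|Tv\|^2\le h\|Fv\|^2$ for all $v$, so (9) holds with $a_m=0$.

We choose $N$, depending only on $n$ and the dictionary, so that every term $C/N$ is at most $n^{-3}$. These terms contribute $O(L^2n^{-2})=o(\psi)$ in total, and we omit them.

For $k\le n$ and $h\in H_k$, apply the proposition with $T=(S_hP_k)^{1/2}$, the constant forecasters $0,x_1,\dots,x_M$ and the prior $(1-\epsilon_k,\epsilon_k/M,\dots,\epsilon_k/M)$. Call the result $z$, and set $z_i^{k,h}=S_hP_kz_i$. Convexity of the square, applied at each frequency, gives

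$$\|z_i^{k,h}-P_kx^*\|^2\le\|T(z_i-x^*)\|^2+\langle(\mathrm{Id}-S_h)P_kx^*,x^*\rangle.$$

Thus $\rho_{k,h}:=\rho_{P_k}(z^{k,h})$ satisfies, for every $m$,

$$\rho_{k,h}\le\|P_k(x_m-x^*)\|^2+\langle(\mathrm{Id}-S_h)P_kx^*,x^*\rangle+\frac{2h}n\log\frac M{\epsilon_k}. \tag{13}$$

Comparing instead with the forecaster $0$ gives

$$\rho_{k,h}\le\|P_kx^*\|^2+\frac4{n(k+L)^2}. \tag{14}$$

Apply the proposition again to the forecasters $(z^{k,h})_{h\in H_k}$, with $T=P_k$, the parameter $e^{k+L}$ and a uniform prior. Call the result $z^k$, and let $\rho_k=\rho_{P_k}(z^k)$. Then

$$\rho_k\le\min_{h\in H_k}\rho_{k,h}+\frac{2e^{k+L}}n\log(L^2+1),\qquad\rho_k\le\sum_{h\in H_k}\rho_{k,h}. \tag{15}$$

The second bound holds because $z^k_i$ is a convex combination of the $z_i^{k,h}$. For $k>n$ set $z^k=0$, so that $\rho_k=\|P_kx^*\|^2$. The estimator is

$$\hat x=\frac1{LN}\sum_k\sum_{i\le N}z_i^k.$$

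By convexity at each frequency, $\mathbb E\|\hat x-x^*\|^2\le L^{-1}\sum_k\rho_k$.

*Risk bound.* Let $x^*\in W_2^\beta(R)$, $h^*=rJ^t$ and $k^*=\lfloor\log h^*\rfloor$. The weighted arithmetic-geometric mean inequality gives

$$1\le(1-r)(|j|/J)^{2\beta}+r(J/|j|)^t.$$

Together with the definition of $J$, this yields

$$\langle(\mathrm{Id}-S_{h^*})x^*,x^*\rangle\le(1-r)\psi,\qquad 2h^*\ell^*/n=r\psi. \tag{16}$$

Since $k^*=(1-r+o(1))\log n$, we have $\log(M/\epsilon_k)\le(1+o(1))\ell^*$ uniformly in $k\le k^*$. We also have

$$e^{2L}\log(L^2+1)=o(\ell^*),\qquad\|P_kx^*\|^2\le R^2e^{-2\beta k/t}=O\big(\psi\,e^{-2\beta(k-k^*)/t}\big).$$

Fix $m$. We bound $\rho_k$ in four ranges, uniformly in $x^*$ and in the dictionary. The first three use the first bound in (15).

1. For $k\le k^*-L$, take $h=e^{k+L}$ in (13), so that $(\mathrm{Id}-S_h)P_k=0$. Then $\rho_k\le\|P_k(x_m-x^*)\|^2+O(e^{k+L}\ell^*/n)$. These remainders sum to $O(\psi)$.
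2. For the $L$ indices $k^*-L<k\le k^*$, take $h\in H_k\cap[h^*,e^{1/L}h^*]$ in (13). Then
$$\rho_k\le\|P_k(x_m-x^*)\|^2+\langle(\mathrm{Id}-S_{h^*})P_kx^*,x^*\rangle+(r+o(1))\psi.$$
3. For $k^*<k\le k^*+L$, inequality (14) gives $\rho_k\le\|P_kx^*\|^2+o(\psi)$. The sum over this range is $O(\psi)+o(L\psi)$.
4. For $k>k^*+L$, use (14) and the second bound in (15), or $\rho_k=\|P_kx^*\|^2$ if $k>n$. The sum over this range is $O(L^2e^{-2\beta L/t}\psi+L^2/n)=o(\psi)$.

Add these bounds and divide by $L$, which tends to infinity. Using $\sum_kP_k=L\,\mathrm{Id}$ and (16),

$$\mathbb E\|\hat x-x^*\|^2\le\|x_m-x^*\|^2+(1-r)\psi+r\psi+o(\psi).$$

This proves (a).

*(b)* Fix $0<\eta<1$, and put $v=(1-\eta)(1+\eta)^{-2\beta}\psi$. The functions with frequencies $J\le|j|\le(1+\eta)J$ form a space whose dimension grows as a positive power of $n$, hence faster than $\log M$. By Hoeffding's inequality for random signs in an orthonormal basis, this space contains $x_1,\dots,x_{M-1}$ with squared norms $v$ and pairwise scalar products at most $\eta v/2$.

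These vectors belong to $W_2^\beta(R)$, and $\|Fx_m\|^2\le J^{-t}v\le(1-\eta)\delta^2$. Complete them into a dictionary by adding $x_0=0$.

The signal $0$ belongs to every $W_2^{\beta'}(1)$, and its oracle term vanishes. Since $\beta'$ can be arbitrarily large, the assumption on $\hat x$ gives $\mathbb E_0\|\hat x\|^2\le n^{-1+o(1)}$.

Apply Lemma B.2 with $K=M-1$ and $\ell=(1-\eta)\ell^*\to\infty$. We have

$$\frac{e^{(1+\eta)\ell}\,\mathbb E_0\|\hat x\|^2}{Kv}\le\frac{e^{(1-\eta^2)\ell^*}\,n^{o(1)}}{Mn^{1-r}}=e^{-\eta^2\ell^*}n^{o(1)}\longrightarrow0,$$

because $\ell^*\ge(1-r)\log n$. The bracket in the lemma tends to one, so

$$\liminf_n\ \mathcal E_{n,M}\big(\hat x;W_2^\beta(R)\big)\big/\psi\ge(1-\eta)^2(1+\eta)^{-2\beta}.$$

Letting $\eta\to0$ proves (b). ∎
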